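# More Target Data Can Break the Sinkhorn Bridge: Mode Collapse in Two-Sample Schrödinger Bridge Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sinkhorn bridge estimates a Schrödinger bridge from $m$ source and $n$ target samples, and generates data by running the fitted drift from a fresh source point. Its known error bounds improve with both $m$ and $n$. We show that in high dimension, enlarging the target sample can turn this estimator from consistent to asymptotically singular, and we compute what it then generates. If a vanishing fraction $\alpha$ of the target consists of large outliers, the bridge outputs an outlier with probability $1-e^{-\alpha n/m}+o(1)$, whenever the Sinkhorn iterations are stopped. If the target is a low-dimensional signal plus heteroskedastic noise, the bridge follows an explicit distortion of the optimal map, which ends in collapse onto the noisiest mode, although the training plan recovers the correct latent coupling. We also give a repair at no extra cost. Fitting the target sample in blocks of size $b$ reproduces it within $O(\sqrt{b/m})$ in total variation, for all marginals, dimensions and volatilities, and gives a path-space bound that never deteriorates as $n$ grows.

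## 1 Introduction

The Schrödinger bridge between $\mu$ and $\nu$ is the process with these endpoint laws that is closest to Brownian motion in relative entropy (Léonard, 2014). It is widely used for generative modeling and for translation between unpaired datasets (De Bortoli et al., 2021). The *Sinkhorn bridge* of Pooladian and Niles-Weed (2024) estimates its drift from the dual potentials of one empirical entropic optimal transport (EOT) problem.

Maeda, Yao and Nitanda (2025) studied this estimator when both marginals are sampled, and asked how the sample sizes $m,n$ and the iteration count $k$ should be chosen. They bounded its squared total variation error by $O(1/m+1/n+r^{4k})$ with $r<1$, and showed that several popular solvers have the same exact optimizer. Such a bound suggests using all available data. Its constant is exponential in the intrinsic dimension, however, so it does not describe moderate sample sizes in high dimension.

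In that regime the two samples interact. Think of the potential at a target point as its price. At low volatility, Sinkhorn sets the price near the best of the $m$ bids made by the training sources. A fresh source outbids all of them with probability about $1/m$, so it finds about $n/m$ underpriced targets. The marginal constraint forces each training source to spread its mass over many targets, whereas the fresh source takes the largest discount. The largest discounts occur at the noisiest targets, and they grow with $n/m$.

### 1.1 Contributions

**More target data can destroy consistency.** When a fraction $\alpha\to0$ of the target consists of large outliers, we prove (Theorem 1) that
$$
\mathbb P(\text{the bridge ends at an outlier})=1-e^{-\alpha n/m}+o(1)
$$
under every stopping rule. The correct probability is $\alpha$. Consequently, there are problems on which the estimator is consistent with $n=\sqrt m$ and asymptotically singular to the true bridge with $n=m^2$ (Corollary 1).

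**The limit of the sampler on noisy manifolds.** The failure also occurs without outliers. For a low-dimensional target with noise of varying magnitude $\sigma$, the sampler solves the noise-free transport problem with each price lowered by
$$
\int_{\sqrt{2\log(m\wedge n)}}^{\sqrt{2\log n}}(\sigma-\varepsilon z)_+\,dz ,
$$
where $\varepsilon$ is the volatility (Theorem 2). This formula describes correct generation, mode collapse and the window between them. On the logarithmic scale, the critical source sample size is $\min\{n,e^{\sigma_+^2/2\varepsilon^2}\}$, where $\sigma_+$ is the largest noise level.

**A distribution-free repair.** We fit one Sinkhorn bridge to each block of $b\ll m$ targets and choose a block at random when generating. Theorem 3 bounds the error of this estimator for arbitrary marginals. The sample sizes it needs are governed by information densities of the true bridge, and the requirement on $m$ does not involve $n$.

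### 1.2 Related Work

**Statistical guarantees.** The closest work is that of Maeda et al. (2025), which builds on Pooladian and Niles-Weed (2024) and Stromme (2023). Parametric rates for entropic potentials or maps are also proved by Rigollet and Stromme (2022), González-Sanz, Nutz and Stromme (2026), and Gonzalez and Mena (2026). Kato and Wang (2026) transfer bounds from training sources to fresh sources, assuming a doubling source and a smooth, strongly convex Brenier potential. Leung, Okada and Wong (2026) obtain minimax rates jointly in $n$ and $\varepsilon$, for equal sample sizes in fixed dimension. Their coupling estimator solves the problem again with the query point added. We know of no earlier result that identifies the out-of-sample law in high dimension or shows that target data can be harmful.

**High-dimensional noise.** Landa, Coifman and Kluger (2021) proved that Sinkhorn scaling removes heteroskedastic noise from a kernel matrix at fixed bandwidth, and Landa, Kluger and Ma (2024) treated two datasets. These results concern the training matrix. In our setting the training plan still recovers the latent coupling, but its extension to fresh points may not. Our free-energy estimates are those of the random energy model (Derrida, 1981), which Biroli et al. (2024) applied to memorization in diffusion models. Memorization alone preserves the weights of the modes, which are lost here.

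**Tools behind the repair.** Hsu et al. (2016) used VC theory to show that market prices generalize to fresh buyers, and Lemma 5 follows that idea. The truncation in Theorem 3 is the soft-covering argument of Han and Verdú (1993); see also Chatterjee and Diaconis (2018). Averaging over subproblems is familiar from minibatch transport (Fatras et al., 2020). Here only the target is split, so that every subproblem has far more sources than targets.

### 1.3 Notations

We write $\exp_\varepsilon(h)=e^{h/\varepsilon}$, $\operatorname{osc}v=\max_iv_i-\min_iv_i$ and $[n]=\{1,\dots,n\}$. The standard normal distribution function is $\Phi$. Paths are denoted by $(\xi_t)_{t\in[0,1]}$. For a path measure $P$, its time-$t$ marginal is $P_t$ and its restriction to $[0,\tau]$ is $P^{[0,\tau]}$. Limits refer to sequences of problems in which everything not declared fixed may vary. The constants $c,C>0$ may change from line to line.

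## 2 Preliminaries

### 2.1 Entropic Optimal Transport and Schrödinger Bridge

Let $\mu,\nu$ have finite second moments. The EOT plan $\pi^*$ minimizes $\int\frac12\|x-y\|^2d\pi+\varepsilon\,\mathrm{KL}(\pi\|\mu\otimes\nu)$ over couplings. Its density with respect to $\mu\otimes\nu$ has the form (Nutz, 2021)
$$
p_0(x,y)=\exp_\varepsilon\big(\langle x,y\rangle-\varphi^*(x)-\psi^*(y)\big).
$$
The Schrödinger bridge $P^*$ draws $(\xi_0,\xi_1)\sim\pi^*$ and joins the two points by a Brownian bridge of volatility $\varepsilon$. It is Markov. For $t<1$, the law of $\xi_1$ given $\xi_t=x$ has $\nu$-density
$$
p_t(x,y)\propto\exp_\varepsilon\Big(\tfrac12\|y\|^2-\psi^*(y)-\frac{\|y-x\|^2}{2(1-t)}\Big).\tag{1}
$$

### 2.2 Sinkhorn Algorithm

Let $X_1,\dots,X_m\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ be independent, with empirical measures $\mu_m,\nu_n$. Starting from the usual initialization $\psi_j^0=\frac12\|Y_j\|^2$, the iterations are
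$$
\varphi_i^k=\varepsilon\log\frac1n\sum_j\exp_\varepsilon(\langle X_i,Y_j\rangle-\psi_j^{k-1}),\qquad
\psi_j^k=\varepsilon\log\frac1m\sum_i\exp_\varepsilon(\langle X_i,Y_j\rangle-\varphi_i^k).\tag{2}
$$
The value $k=\infty$ denotes optimal potentials. The *training plan*
$$
\pi^k_{ij}=\frac1{mn}\exp_\varepsilon(\langle X_i,Y_j\rangle-\varphi_i^k-\psi_j^k)
$$
has column sums $1/n$. Its *residual* $\rho_k$ is the total variation distance between its row sums and the uniform law on $[m]$.

### 2.3 Two-Sample Sinkhorn Bridge

The Sinkhorn bridge $P^k_{m,n}$ starts from a fresh point $X_0\sim\mu$. Its drift at $(x,t)$ is the mean of $(y-x)/(1-t)$ under (1), with $(\psi^*,\nu)$ replaced by $(\psi^k,\nu_n)$. By Proposition 3.1 of Pooladian and Niles-Weed (2024), it can equivalently be sampled by choosing an index $J$ with probabilities
$$
w_j(X_0)=\frac{\exp_\varepsilon(\langle X_0,Y_j\rangle-\psi^k_j)}{\sum_l\exp_\varepsilon(\langle X_0,Y_l\rangle-\psi^k_l)}\tag{3}
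$$
and following a Brownian bridge from $X_0$ to $Y_J$.

Suppose both supports have radius $R$ and $\nu$ has a regular density on a manifold of dimension $d_\nu$. Maeda et al. (2025, Theorem 1) bound $\mathbb E\,\mathrm{TV}^2(P^{\infty,[0,\tau]}_{m,n},P^{*,[0,\tau]})$ by a multiple of $1/m+1/n$, with a constant containing $(R/\varepsilon)^{9d_\nu+4}$. Our failure results concern sample sizes far below such constants.

## 3 Main Results

Unless we condition explicitly, probabilities are taken over both the data and the generated sample. Throughout, $A\ge1$ is fixed. Proofs are in the Appendix.

### 3.1 Rare Outliers

**Assumption 1.** As $m\to\infty$, we have $m\log m\le n\le m^A$ and the following.

(a) The dimension satisfies $d/\log m\to\infty$, and $\max_{0\le i,l\le m}|\langle X_i,X_l\rangle-\mathbf 1_{i=l}|=o_P(1/\log m)$.

(b) $\nu=(1-\alpha)\nu_0+\alpha\,\mathcal N(0,\sigma^2I_d/d)$, where $\alpha\to0$ and $\nu_0$ is any law on the unit ball. Draws from $\nu_0$ are called *clean*, and the others *outliers*.

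(c) For some deterministic $R$, with probability tending to one, $|\langle X_i,Y_j\rangle|\le R$ for all $0\le i\le m$ and all clean $j$. Moreover, $\sigma\ge10$ and
$$
\frac{\sigma}{\sqrt{d\log m}\,(R+\varepsilon\log m)}\to\infty .
$$

One can always take $R=2$. For a source uniform on the unit sphere or on $\{\pm d^{-1/2}\}^d$, part (a) holds when $d/\log^3m\to\infty$, and one can take $R=C\sqrt{(\log m)/d}$. If also $\varepsilon\le(d\log m)^{-1/2}$, part (c) only asks that $\sigma/\log m\to\infty$.

**Theorem 1 (Outlier law).** *Suppose Assumption 1 holds and $\alpha n/m\to\zeta\in[0,\infty]$. For every choice of $k\in\{1,2,\dots,\infty\}$, even one depending on the data,*
$$
\mathbb P(Y_J\text{ is an outlier})\to1-e^{-\zeta}.
$$

The outcome therefore depends on the number of outliers relative to $m$. If they far outnumber the sources, they take over the sampler although their share of the target tends to zero. Stopping the diffusion before time one does not help either.

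**Corollary 1 (More target data can hurt).** *Let $m$ range over perfect squares, $d=\lceil\log^4m\rceil$, and let $\mu$ be uniform on the unit sphere. Take $\varepsilon=1$, $\alpha=m^{-1/4}$, $\sigma=\log^4m$ and any $\nu_0$ on the unit ball. For fixed $\tau\in(0,1)$,*
$$
\mathbb E\,\mathrm{TV}\big(P^{\infty,[0,\tau]}_{m,n},P^{*,[0,\tau]}\big)\to
\begin{cases}0,&n=\sqrt m,\\ 1,&n=m^2.\end{cases}
$$

The marginals, the volatility and the source sample are the same in both cases.

### 3.2 Noisy Manifolds

We now consider data in $\mathbb R^{d_0}\times\mathbb R^d$, with $d_0$ fixed, in which all target points have bounded norm with high probability.

**Assumption 2.**

(a) A source point is $X=(U,G)$, with $G\sim\mathcal N(0,I_d)$ independent of $U$. The law $\mu_0$ of $U$ is fixed and has all moments. It has a density that is positive on an open convex set $\mathcal U$ and zero elsewhere.

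(b) A target point is $Y=(\theta,W)$ and carries a noise level $\sigma$. The law $\lambda$ of $(\theta,\sigma)$ is fixed, with compact support $\mathcal S\subset\mathbb R^{d_0}\times(0,\infty)$. For some $c,q>0$, every ball of radius $r\le1$ centered in $\mathcal S$ has $\lambda$-mass at least $cr^q$. With probability tending to one,
$$
\max_{j,l\le n}\big|\langle W_j,W_l\rangle-\sigma_j^2\mathbf 1_{j=l}\big|\le1/\log n.\tag{4}
$$

(c) $m,n\to\infty$, $n\le m^A$, $\varepsilon\to0$, and $\rho_k\to0$ in probability.

This includes standard Gaussian sources, finite mixtures, and positive densities on compact manifolds. By the Hanson–Wright inequality, (4) holds if $W$ is conditionally centered Gaussian with a covariance of trace $\sigma^2$ and operator norm uniformly $o(\log^{-3}n)$. The covariance may depend on $\theta$. By Lemma 1, the residual condition holds once $k\varepsilon/\sqrt{\log n}\to\infty$.

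Let $\sigma_-$ and $\sigma_+$ be the smallest and largest noise levels in $\mathcal S$. Let $f$ be the convex function on $\mathcal U$ whose gradient pushes $\mu_0$ to the law of $\theta$. It exists and is unique up to a constant (McCann, 1995), and $\nabla f$ is the noise-free optimal map. Put $f^*(\theta)=\sup_{u\in\mathcal U}\{\langle u,\theta\rangle-f(u)\}$, and define the *discount*
$$
D_{m,n}(\sigma)=\int_{\sqrt{2\log(m\wedge n)}}^{\sqrt{2\log n}}(\sigma-\varepsilon z)_+\,dz .
$$

**Theorem 2 (Limit of the sampler).** *Under Assumption 2, the law of $(U_i,\theta_j)$ under the training plan converges weakly, in probability, to the law of $(U,\nabla f(U))$. For a fresh source $X_0=(U,G)$, the following hold.*

*(i) If $D_{m,n}\to D$ uniformly on $[\sigma_-,\sigma_+]$, then $\theta_J-\nabla f_D(U)\to0$ in probability, where*
$$
f_D(u)=\max_{(\theta,\sigma)\in\mathcal S}\big\{\langle u,\theta\rangle-f^*(\theta)+D(\sigma)\big\}.
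$$
*For $D=0$ the limiting map is $\nabla f$.*

*(ii) If $D_{m,n}(\sigma_0)\to\infty$ for some fixed $\sigma_0<\sigma_+$, then $\sigma_J\to\sigma_+$ in probability.*

*(iii) Suppose $\mathcal S$ is finite and contains $(\theta,\sigma)$ and $(\theta,\sigma')$ with $\sigma<\sigma'$. If $\limsup\varepsilon\sqrt{2\log m}<\sigma'$ and $n/m\to\infty$, however slowly, then the mode $(\theta,\sigma)$ is generated with probability tending to zero.*

Three consequences are worth recording.

1. The residual and the latent training coupling look the same in every regime, so neither warns of the collapse.
2. The low-volatility regime is the ordinary one. Multiplying $Y$ and $\varepsilon$ by $\sqrt d$ leaves (3) unchanged at $k=\infty$. For coordinates with variance of order one, the relevant volatilities are thus all those below $\sigma_+\sqrt{d/(2\log m)}$.
3. The condition $n/m\to\infty$ in (iii) has the right scale. By Theorem 3 with $b=n$, all modes keep their weights when $n/m\to0$.

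### 3.3 Block Sinkhorn Bridge

Let $b$ divide $n$.

> **Algorithm 1: Block Sinkhorn bridge $Q^k_{m,n,b}$**
>
> 1. Split the target sample, in its given order, into $n/b$ blocks of size $b$.
> 2. Run $k$ Sinkhorn iterations between each block and the whole source sample.
> 3. To generate, choose a block uniformly at random and run its Sinkhorn bridge from the fresh source point.

One iteration over all blocks costs $O(mn)$, as before, and a drift evaluation involves $b$ points instead of $n$. Taking $b=n$ gives $P^k_{m,n}$. Define
$$
\mathcal E_t(N)=\inf_{M>0}\Big\{P^*\big(p_t(\xi_t,\xi_1)>M\big)+\sqrt{M/N}\Big\},\qquad
L=\mathbb E\max_{i\le m,\ j,l\le b}\log\frac{p_0(X_i,Y_j)}{p_0(X_i,Y_l)} .
$$
Here $\log p_t(\xi_t,\xi_1)$ is the information density between $\xi_t$ and $\xi_1$. For supports in a ball of radius $R$ about the origin, $\psi^*$ is $R$-Lipschitz, so $L\le4R^2/\varepsilon$.

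**Theorem 3 (Distribution-free guarantee).** *Let $\mu,\nu$ have finite second moments, and fix $\varepsilon>0$, $\tau\in[0,1)$ and $1\le k\le\infty$. Put $\kappa=\mathbb E\rho_k+C\sqrt{b/m}$, where $\rho_k$ is the residual of one block and $C$ is universal. Then $Q=Q^k_{m,n,b}$ satisfies*
$$
\mathbb E\,\mathrm{TV}(Q_1,\nu_n)\le\kappa,\tag{5}
$$
$$
\mathbb E\,\mathrm{TV}\big(Q^{[0,\tau]},P^{*,[0,\tau]}\big)\le\mathcal E_\tau(n)+\mathcal E_0(b)+\tfrac12\sqrt{L\,\big(\kappa+\mathcal E_0(b)\big)}.\tag{6}
$$

The right side of (6) is nonincreasing in $n$ and contains no dimensional constant. For an accuracy $\eta\le1$, set $u=\eta^2/(1+L)$. Let $M_0$ be the $(1-u)$-quantile of $p_0(\xi_0,\xi_1)$, and $M_\tau$ the $(1-\eta)$-quantile of $p_\tau(\xi_\tau,\xi_1)$. The error is $O(\eta)$ provided that
$$
b\ge M_0/u^2,\qquad m\ge b/u^2,\qquad n\ge M_\tau/\eta^2,\qquad \mathbb E\rho_k\le u .
$$

With $b\to\infty$, $b/m\to0$ and vanishing residuals, blocking removes both failures. Under Assumption 1, outliers are generated with probability at most $\alpha+\kappa$. Under Assumption 2, every block has zero discount, so Theorem 2(i) gives the correct latent map. In Corollary 1, the choice $b=\sqrt m$ restores consistency at $n=m^2$ (Appendix A.4).

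### 3.4 Other Estimators

Maeda et al. (2025, Proposition 1) show that the exact optimizers of [SF]²M, LightSB(-M), DSBM-IMF and BM² on fixed samples, over unrestricted model classes, have the drift of $P^\infty_{m,n}$. Theorems 1 and 2 therefore apply to these optimizers. Theorem 2(i) also gives the limit of the latent coordinates of the entropic map $\sum_jw_j(x)Y_j$ of Pooladian and Niles-Weed (2021), since $\theta$ is bounded.

## 4 Examples

### 4.1 Phase Diagram

Under Assumption 2, suppose that
$$
\varepsilon\sqrt{2\log m}\to\sigma_c\in[0,\infty],\qquad \big(\sqrt{2\log n}-\sqrt{2\log m}\big)_+\to\omega\in[0,\infty].
$$
Theorem 2 gives the following behavior.

| Regime | Generated sample |
|---|---|
| $\omega=0$ or $\sigma_c>\sigma_+$ | follows the correct latent map $\nabla f$ |
| $0<\omega<\infty$ and $\sigma_c<\sigma_+$ | follows $\nabla f_D$ with $D(\sigma)=\omega(\sigma-\sigma_c)_+$ |
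| $\omega=\infty$ and $\sigma_c<\sigma_+$ | collapses onto the noise level $\sigma_+$ |

Any polynomial imbalance $n\ge m^{1+c}$ gives $\omega=\infty$.

### 4.2 Two Closed Forms

Take $d_0=1$, $\sigma_c=0$ and $\omega<\infty$.

**Two modes.** Let $U\sim\mathcal N(0,1)$, and let $\lambda$ give equal mass to $(-a,\sigma_-)$ and $(a,\sigma_+)$, where $a>0$. Then $f(u)=a|u|$ and $f^*(\pm a)=0$. The noisier mode is generated with limiting probability
$$
\Phi\Big(\frac{\omega(\sigma_+-\sigma_-)}{2a}\Big)
$$
instead of $1/2$. For scale, $m=10^3$ and $n=10^6$ correspond to $\omega\approx1.54$, and the formula gives $0.94$ when $\sigma_+-\sigma_-=2a$. This number evaluates the limit; it is not a simulation.

**A segment.** Let $U$ and $\theta$ be uniform on $(0,1)$, with $\sigma=1+\theta$. The correct map is the identity, whereas $\nabla f_D(u)=\min\{u+\omega,1\}$. For $\omega<1$, the limiting law misses $[0,\omega)$ and has an atom of mass $\omega$ at the noisy endpoint.

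## 5 Conclusion and Discussion

In high dimension, the two sample sizes of the Sinkhorn bridge cannot be chosen separately. Target potentials fitted to too few sources are too low for fresh sources, by an amount that depends on the noise. Theorems 1 and 2 determine the resulting bias. Theorem 3 shows that keeping each subproblem rich in sources prevents it for all marginals.

Theorems 1 and 2 are asymptotic, and the latter uses Gaussian ambient coordinates in the source. They do not cover networks whose limited capacity or training keeps them away from the empirical optimizer. On a fixed regular problem, the bound (6) is slower than the parametric rate, and we have not determined whether blocking retains that rate.

## References

- Altschuler, J., Weed, J., Rigollet, P. (2017). Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*.
- Biroli, G., Bonnaire, T., De Bortoli, V., Mézard, M. (2024). Dynamical regimes of diffusion models. *Nature Communications* 15.
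- Chatterjee, S., Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.
- De Bortoli, V., Thornton, J., Heng, J., Doucet, A. (2021). Diffusion Schrödinger bridge with applications to score-based generative modeling. *NeurIPS*.
- Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24.
- Fatras, K., Zine, Y., Flamary, R., Gribonval, R., Courty, N. (2020). Learning with minibatch Wasserstein: asymptotic and gradient properties. *AISTATS*.
- Gonzalez, T., Mena, G. (2026). Statistical rates for entropic optimal transport in the discrete to subGaussian regime. arXiv:2609.26647.
- González-Sanz, A., Nutz, M., Stromme, A. J. (2026). Finite-sample bounds for regularized optimal transport. arXiv:2606.25947.
- Han, T. S., Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* 39.
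- Hsu, J., Morgenstern, J., Rogers, R., Roth, A., Vohra, R. (2016). Do prices coordinate markets? *STOC*.
- Kahane, J.-P. (1985). Sur le chaos multiplicatif. *Ann. Sci. Math. Québec* 9.
- Kato, K., Wang, B. (2026). Stability of entropic maps with statistical applications. arXiv:2612.46993.
- Landa, B., Coifman, R. R., Kluger, Y. (2021). Doubly-stochastic normalization of the Gaussian kernel is robust to heteroskedastic noise. arXiv:2006.00402.
- Landa, B., Kluger, Y., Ma, R. (2024). Entropic optimal transport eigenmaps for nonlinear alignment and joint embedding of high-dimensional datasets. arXiv:2407.01718.
- Léonard, C. (2014). A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.* 34.
- Leung, P. K., Okada, R., Wong, S. L.-H. (2026). Minimax estimation in entropic optimal transport. arXiv:2612.36049.
- Maeda, I., Yao, R., Nitanda, A. (2025). Statistical analysis of the Sinkhorn iterations for two-sample Schrödinger bridge estimation. arXiv:2510.22560.
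- McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.* 80.
- Nutz, M. (2021). *Introduction to Entropic Optimal Transport*. Lecture notes.
- Pooladian, A.-A., Niles-Weed, J. (2021). Entropic estimation of optimal transport maps. arXiv:2109.12004.
- Pooladian, A.-A., Niles-Weed, J. (2024). Plug-in estimation of Schrödinger bridges. arXiv:2408.11686.
- Rigollet, P., Stromme, A. J. (2022). On the sample complexity of entropic optimal transport. arXiv:2206.13472.
- Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41.
- Stromme, A. J. (2023). Minimum intrinsic dimension scaling for entropic optimal transport. arXiv:2306.03398.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

# Appendix

## A Omitted Proofs

### A.1 Proof of Theorem 1

Put $\varsigma=\sigma/\sqrt d$, and write $Z_{ij}=\langle X_i,Y_j\rangle/\varsigma$ for an outlier $j$. By Assumption 1(c), we can choose $s>0$ with
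$$
s\sqrt{\log m}\to0,\qquad \varsigma s/(R+\varepsilon\log m)\to\infty .
$$
Condition on $X_0,\dots,X_m$. We may assume that their Gram matrix is entrywise within a deterministic $o(1/\log m)$ of the identity, so in particular $\|X_i\|\le2$. For an outlier $j$, the vector $(Z_{ij})_i$ is centered Gaussian with this Gram matrix as covariance.

**Step 1: A good event.** For $i\in[m]$, let $N_i$ count the outliers $j$ with $Z_{ij}\ge\max_{l\in[m]\setminus\{i\}}Z_{lj}-s$. By Lemma 2, $N_i$ is binomial with mean at most $2\alpha n/m$. Since $\alpha\to0$ and $n\ge m\log m$,
$$
\mathbb P\big(N_i\ge n/(4m)\big)\le(8e\alpha)^{n/(4m)}=o(1/m).
$$
Also, an outlier has norm below $\sigma/2$ with probability at most $e^{-cd}=o(1/n)$. Hence, with probability tending to one:

- $N_i\le n/(4m)$ for all $i$;
- every outlier has norm at least $\sigma/2$;
- at least half of the targets are clean;
- the bound $R$ of Assumption 1(c) holds.

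We work on this event.

**Step 2: The optimal source potential.** Let $i$ maximize $\varphi^\infty$. If the outlier $j$ is not counted in $N_i$, some $l\in[m]$ has $Z_{lj}>Z_{ij}+s$. Then
$$
\pi^\infty_{ij}\le\pi^\infty_{lj}\exp_\varepsilon(-\varsigma s)\le\frac1{nm^2}.
$$
So row $i$ puts mass at most $1/(4m)+1/m^2$ on outliers, and at least $1/(2m)$ on clean targets. For every row $l$,
$$
\frac1m\ge\sum_{j\text{ clean}}\pi^\infty_{lj}\ge\frac1{2m}\exp_\varepsilon(\varphi_i^\infty-\varphi_l^\infty-2R).
$$
Thus $\operatorname{osc}\varphi^\infty\le2R+\varepsilon\log2$.

**Step 3: All iterates.** The exponent in the sum defining $\varphi_i^1$ is $\frac12\|X_i\|^2-\frac12\|X_i-Y_j\|^2$. The distance $\|X_i-Y_j\|$ is at most $3$ for clean targets and at least $3$ for outliers. Clean targets therefore supply at least half of the sum, which gives $\operatorname{osc}\varphi^1\le2R+\varepsilon\log2$.

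The map $\varphi^k\mapsto\varphi^{k+1}$ preserves order, commutes with adding constants and fixes $\varphi^\infty$. Hence $\operatorname{osc}(\varphi^k-\varphi^\infty)$ is nonincreasing, and
$$
\operatorname{osc}\varphi^k\le3(2R+\varepsilon\log2)\qquad\text{for all }k\ge1 .
$$

**Step 4: The fresh point.** Shift the potentials so that $\min_i\varphi^k_i=0$, which does not change (3). By (2), uniformly in $j$ and $k$,
$$
\langle X_0,Y_j\rangle-\psi_j^k=O(R+\varepsilon\log m)+
\begin{cases}0,&j\text{ clean},\\ \varsigma\big(Z_{0j}-\max_{i\in[m]}Z_{ij}\big),&j\text{ an outlier}.\end{cases}
$$
Let $E_\pm$ be the event that some outlier satisfies $Z_{0j}\ge\max_{i\in[m]}Z_{ij}\pm s$. On $E_+$, the clean targets have total weight at most $n\exp_\varepsilon(-\varsigma s/2)=o(1)$ in (3). Outside $E_-$, the same bound holds for the outliers.

The targets are independent given the sources, so Lemma 2 gives
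$$
\mathbb P(E_\pm\mid X_0,\dots,X_m)=1-\Big(1-\frac{\alpha(1+o(1))}m\Big)^n\to1-e^{-\zeta}.
$$
Neither event depends on $k$, and the theorem follows. ∎

### A.2 Proof of Theorem 2

Put $N=m\wedge n$ and $\Lambda=\sqrt{\log n}$, and note that $N\ge n^{1/A}$. For real $M\ge2$, define $z_M$ by $1-\Phi(z_M)=1/M$. With $Z\sim\mathcal N(0,1)$, let
$$
F_M(\sigma)=\varepsilon\log\mathbb E\exp_\varepsilon\big(\sigma(Z\wedge z_M)\big),\qquad \Delta=F_n-F_N\ge0 .
$$
Lemma 3 shows that $\Delta=D_{m,n}+o(1)$. For any sequence $T\to\infty$ with $T\le\log\log n$, set
$$
e_n=\frac{T+\log\log(en/N)}{\Lambda}+\varepsilon T .
$$
If $T$ grows slowly enough, then $e_n\to0$.

Fix a partition of $\mathcal S$ into $K$ cells of diameter at most $\delta\ge0$, each of $\lambda$-mass at least $w>0$. Fix $B$ with $\mu_0(\|U\|>B)\le w/4$. Let $\vartheta_a$ be the $\theta$-coordinate of a point of cell $a$, and let $\Delta_a^-,\Delta_a^+$ be the infimum and supremum of $\Delta(\sigma)$ over that cell. Write $a(j)$ for the cell containing $(\theta_j,\sigma_j)$.

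The next proposition says that training and fresh sources face the same cell prices, and that only the fresh source receives the discount.

**Proposition 1.** *There are data-dependent $h_1,\dots,h_K$ with the following properties. Put*
$$
f_h(u)=\max_a\{\langle u,\vartheta_a\rangle-h_a\},\qquad r(u)=C\big(e_n+\delta(B+\|u\|)\big),
$$
*where $C$ does not depend on the partition. The training plan gives mass $1-o_P(1)$ to pairs with*
$$
\langle U_i,\vartheta_{a(j)}\rangle-h_{a(j)}\ge f_h(U_i)-r(U_i).\tag{7}
$$
*Given the data, with probability $1-o_P(1)$, the generated sample satisfies*
$$
\langle U,\vartheta_{a(J)}\rangle-h_{a(J)}+\Delta^+_{a(J)}\ge\max_a\{\langle U,\vartheta_a\rangle-h_a+\Delta_a^-\}-r(U).\tag{8}
$$

*Proof.* We drop the index $k$, and understand $o(\cdot)$ in probability. Condition on the targets. We may assume that (4) holds and that each cell contains at least $(w-o(1))n$ of them. Since $\rho_k\to0$, a set of rows has $\pi$-mass $o(1)$ if and only if it has size $o(m)$.

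Let $\bar\psi_j=\psi_j-F_N(\|W_j\|)$, and put
$$
s=\Big\lceil\frac{N}{T\log(en/N)}\Big\rceil .
$$
In cell $a$, let $I_a$ consist of the $s$ indices with the smallest $\bar\psi_j$. Define
$$
h_a=\max_{j\in I_a}\bar\psi_j,\qquad V_a(g)=\varepsilon\log\frac1s\sum_{j\in I_a}\exp_\varepsilon(\langle g,W_j\rangle-\psi_j).
$$

**Step 1: A uniform law of large numbers.** Consider the product sets $\mathcal A\times\mathcal H$ of the following form. The set $\mathcal A$ is $\mathbb R^{d_0}$ or
$$
\{u:\|u\|\le B,\ \langle u,\vartheta_a-\vartheta_{a'}\rangle\ge c_{a'}\text{ for all }a'\},
$$
and
$$
\mathcal H=\Big\{g:\sum_{j\in I}c'_j\exp_\varepsilon\langle g,W_j\rangle>c'_0\Big\},\qquad |I|=s,
$$
with arbitrary real coefficients. For fixed $I$, the sets $\mathcal H$ are halfspaces in $s$ features. By Sauer's lemma, the number of traces of the whole class on $m$ points is at most
$$
\big(1+K(m+1)^K\big)\Big(\frac{en}s\Big)^s\Big(\frac{em}{s+1}\Big)^{s+1}=e^{o(m)}.
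$$
The class does not depend on the sources. By (VC) in Appendix B, $\mu_m-\mu\to0$ uniformly on it.

**Step 2: A lower bound for most rows.** Apply Lemma 4(b) with $M=s/T$, and use $F_N-F_M\le Ce_n$ from Lemma 3(a). Uniformly over deterministic $I$ of size $s$, with probability $1-o(1)$ over $G$,
$$
\frac1s\sum_{j\in I}\exp_\varepsilon\big(\langle G,W_j\rangle-F_N(\|W_j\|)\big)>\exp_\varepsilon(-Ce_n).
$$
By Step 1, this also holds with $I=I_a$ and $G=G_i$ for all but $o(m)$ rows.

The column constraints give
$$
\frac1m\sum_i\frac1s\sum_{j\in I_a}\exp_\varepsilon(\langle X_i,Y_j\rangle-\varphi_i-\psi_j)=1,
$$
so the inner average exceeds $T$ for at most $m/T$ rows. Put $r_i=C(e_n+\delta\|U_i\|)$. For all but $o(m)$ rows and all $a$, we obtain
$$
V_a(G_i)\ge-h_a-r_i,\qquad \varphi_i\ge\langle U_i,\vartheta_a\rangle+V_a(G_i)-r_i.\tag{9}
$$

**Step 3: An upper bound for most of the plan.** Let $Z_{ij}=\langle G_i,W_j\rangle/\|W_j\|$. The expected number of pairs with $Z_{ij}>z_{TN}$ is $(m\vee n)/T$. These pairs have mass $o(1)$. Indeed, if $n\ge m$ each has mass at most $1/n$, and if $m>n$ they meet only $o(m)$ rows.

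Among the remaining pairs, those with
$$
\varphi_i+\psi_j>\langle U_i,\theta_j\rangle+F_{TN}(\|W_j\|)+\varepsilon\log T
$$
have total mass at most
$$
\frac1{Tmn}\sum_{i,j}\exp_\varepsilon\big(\|W_j\|(Z_{ij}\wedge z_{TN})-F_{TN}(\|W_j\|)\big),
$$
which has expectation $1/T$. Since $F_{TN}-F_N\le Ce_n$, pairs of total mass $1-o(1)$ satisfy
$$
\varphi_i+\bar\psi_j\le\langle U_i,\vartheta_{a(j)}\rangle+r_i.\tag{10}
$$

Call $(i,j)$ *good* if (9) and (10) hold and $j\notin I_{a(j)}$. Good pairs have mass $1-o(1)$, because $Ks/n\to0$. For a good pair with $a=a(j)$, we have $\bar\psi_j\ge h_a$, so
$$
f_h(U_i)-2r_i\le\varphi_i\le\langle U_i,\vartheta_a\rangle-\bar\psi_j+r_i\le\langle U_i,\vartheta_a\rangle-h_a+r_i\le f_h(U_i)+r_i.\tag{11}
$$
This proves (7), and also shows that $\bar\psi_j\le h_a+3r_i$.

Let $\bar r$ be the value of $r_i$ at $\|U_i\|=B$. Good pairs with $a(j)=a$ and $\|U_i\|\le B$ have mass at least $3w/4-o(1)$. Consequently, with probability tending to one,
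$$
\text{at least $wn/2$ targets in each cell $a$ satisfy }\bar\psi_j\le h_a+3\bar r.\tag{12}
$$

**Step 4: The cheapest targets.** We have no individual lower bound on the prices in $I_a$, so we control their joint effect. Let
$$
\mathcal A_a=\{u:\|u\|\le B,\ \langle u,\vartheta_a\rangle-h_a\ge f_h(u)-3\bar r\}.
$$
The rows of the pairs used for (12) have $U_i\in\mathcal A_a$. By Step 1, $\mu_0(\mathcal A_a)\ge w/2$ with probability tending to one.

All but $o(m)$ rows contain a good pair and hence satisfy $\varphi_i\le f_h(U_i)+r_i$. If such a row has $U_i\in\mathcal A_a$, then (9) gives $V_a(G_i)\le-h_a+5\bar r$. Thus
$$
\mu_m\big(\mathcal A_a\times\{V_a>-h_a+5\bar r\}\big)=o(1).
$$
Step 1 transfers this to $\mu$. Since $U$ and $G$ are independent, dividing by $\mu_0(\mathcal A_a)$ yields
$$
\mathbb P\big(V_a(G)>-h_a+5\bar r\mid\text{data}\big)=o(1).\tag{13}
$$

**Step 5: The fresh source.** Condition on all the data. Cell $a$ is chosen with probability proportional to $\exp_\varepsilon(S_a)$, where
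$$
S_a=\varepsilon\log\frac1n\sum_{j:\,a(j)=a}\exp_\varepsilon(\langle X_0,Y_j\rangle-\psi_j).
$$
Decompose
$$
\langle G,W_j\rangle-\psi_j=\big[\langle G,W_j\rangle-F_n(\|W_j\|)\big]+\Delta(\|W_j\|)-\bar\psi_j .
$$
By (4) and Lemma 3(a), $|\Delta(\|W_j\|)-\Delta(\sigma_j)|\le C/\Lambda$.

To bound $S_a$ below, keep only the targets in (12) and apply Lemma 4(b) with $M=wn/(2T)$. To bound it above, apply Lemma 4(a) and $\bar\psi_j\ge h_a$ outside $I_a$, and use (13) and $\Delta_a^+\ge0$ on $I_a$. Both $F_n-F_M$ and $F_{Tn}-F_n$ are at most $Ce_n$. With probability $1-o(1)$, we obtain for all $a$
$$
\Delta_a^--r(U)\le S_a-\langle U,\vartheta_a\rangle+h_a\le\Delta_a^++r(U).
$$
Finally, $S_{a(J)}\ge\max_aS_a-\varepsilon\log T$ with probability at least $1-K/T$. Enlarging $C$ gives (8). ∎

**The training plan and part (i).** The Voronoi cells of a maximal $\delta/2$-separated subset of $\mathcal S$ have diameter at most $\delta$ and mass at least $c\delta^q$. Since $\mu_0$ has all moments, $B=\delta^{-1/2}$ is admissible for small $\delta$. By a diagonal argument, Proposition 1 remains valid when $\delta\to0$ sufficiently slowly. Choosing $e_n\to0$, we then have $r(u)\to0$ locally uniformly.

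Every subsequence has a further subsequence along which the conclusions of Proposition 1 and the convergence of the latent marginals of $\pi$ hold almost surely. Fix such a realization. Add a common constant to the $h_a$ so that $f_h=f$ at a fixed point of $\mathcal U$. The functions $f_h$ are convex and uniformly Lipschitz. It suffices to identify the limit along any subsequence on which:

- $f_h\to\tilde f$ locally uniformly;
- the law of $(U_i,\theta_j,\sigma_j)$ under $\pi$ converges to some $\Gamma_0$, with marginals $\mu_0$ and $\lambda$;
- the conditional law of $(U,\theta_J,\sigma_J)$ converges to some $\Gamma$.

Each $(u',\theta',\sigma')\in\operatorname{supp}\Gamma_0$ is a limit of pairs satisfying (7). Along these pairs,
$$
h_{a(j)}\to\langle u',\theta'\rangle-\tilde f(u').\tag{14}
$$
Passing to the limit in $f_h(\cdot)\ge\langle\cdot,\vartheta_{a(j)}\rangle-h_{a(j)}$ shows that $\theta'\in\partial\tilde f(u')$. Thus $\nabla\tilde f$ pushes $\mu_0$ to the law of $\theta$, and uniqueness gives $\tilde f=f$ on $\mathcal U$. This proves the statement about the training plan.

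Now assume the hypothesis of (i), so that $\Delta\to D$ uniformly and $D$ is continuous. Each $(u,\theta,\sigma)\in\operatorname{supp}\Gamma$ is a limit of points satisfying (8). Along them, $\liminf h_{a(J)}\ge f^*(\theta)$, because $h_a\ge\langle v,\vartheta_a\rangle-f_h(v)$ for every $v\in\mathcal U$. Combining (8) and (14),
$$
\langle u,\theta\rangle-f^*(\theta)+D(\sigma)\ge\langle u,\theta'\rangle-\big(\langle u',\theta'\rangle-f(u')\big)+D(\sigma')\tag{15}
$$
for every $(u',\theta',\sigma')\in\operatorname{supp}\Gamma_0$ with $u'\in\mathcal U$.

Fix $(\theta'',\sigma'')\in\mathcal S$. For small $t$, we have $ct^q>\mu_0(\|U\|>t^{-1/2})$. We can therefore choose the point in (15) with $\|u'\|\le t^{-1/2}$ and with $(\theta',\sigma')$ within distance $t$ of $(\theta'',\sigma'')$. For this choice,
$$
\langle u',\theta'\rangle-f(u')\le f^*(\theta'')+\sqrt t .
$$
Letting $t\to0$ shows that $(\theta,\sigma)$ attains the maximum defining $f_D(u)$. Hence $\theta\in\partial f_D(u)$, and $\theta=\nabla f_D(u)$ holds $\Gamma$-almost surely. The gradient of a convex function is continuous almost everywhere, so $\theta_J-\nabla f_D(U)\to0$ in probability.

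If $D=0$, then $f_D\le f$ on $\mathcal U$. Taking $\theta=\nabla f(u)$ gives equality almost everywhere.

**Part (ii).** Fix a partition with $0<\delta<\sigma_+-\sigma_0$ and $3\delta<\sigma_+$. Let $a_+$ be a cell containing a point with noise level $\sigma_+$. With probability tending to one, some pair with $a(j)=a_+$ and $\|U_i\|\le B$ satisfies (7). Thus $h_{a_+}-h_a$ is bounded above for all $a$.

The function $D_{m,n}$ is convex, nondecreasing and zero at the origin. If cell $a$ contains a point with $\sigma\le\sigma_+-3\delta$, then
$$
\Delta_{a_+}^--\Delta_a^+\ge D_{m,n}(\sigma_+-\delta)-D_{m,n}(\sigma_+-2\delta)-o(1)\ge\frac{\delta}{\sigma_+}D_{m,n}(\sigma_0)-o(1)\to\infty .
$$
By (8), such cells are chosen with vanishing probability. Since $\delta$ can be arbitrarily small, (ii) follows.

**Part (iii).** Take the cells to be single atoms, so that $\delta=0$. Let $a,a'$ be the cells of $(\theta,\sigma)$ and $(\theta,\sigma')$. Applying (7) to a pair in cell $a'$ gives $h_{a'}\le h_a+Ce_n$. Hence (8) can hold with $a(J)=a$ only if $\Delta(\sigma')-\Delta(\sigma)\le Ce_n$. On the other hand, Lemma 3(b) and (d) give
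$$
\Delta(\sigma')-\Delta(\sigma)\ge(1-\sigma/\sigma')\Delta(\sigma')\ge c\log(n/m)/\Lambda .
$$
Here $\varepsilon=O(1/\Lambda)$. Choosing $T=o(\log(n/m))$ makes $e_n=o(\log(n/m)/\Lambda)$, which excludes cell $a$. ∎

### A.3 Proof of Theorem 3

**The terminal law.** Consider one block $Y_1,\dots,Y_b$, with weights $w_j$ as in (3). The matrix $w_j(X_i)/m$ is obtained by normalizing the rows of $\pi^k$, which changes $\pi^k$ by exactly $\rho_k$ in total variation. Its column marginal is therefore within $\rho_k$ of uniform.

Let $\hat\pi(dx,j)=\mu(dx)w_j(x)$, and let $\hat\kappa$ be the total variation distance of its second marginal from uniform. Lemma 5 gives $\mathbb E\hat\kappa\le\kappa$. Averaging over blocks proves (5).

**An oracle.** For any $N$ and $t<1$,
$$
\frac12\,\mathbb E\int\Big|\frac1N\sum_{j\le N}p_t(x,Y_j)-1\Big|\,P_t^*(dx)\le\mathcal E_t(N).\tag{16}
$$
To see this, split $p_t$ into its parts below and above $M$, and center each part. The first contributes at most $\sqrt{M/N}$ to the expected integral, by its variance. The second contributes at most $2P^*(p_t(\xi_t,\xi_1)>M)$.

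Let $\bar P=\frac1n\sum_jP^*(\,\cdot\mid\xi_1=Y_j)$. By the Markov property, its density with respect to $P^*$ on $[0,\tau]$ is $\frac1n\sum_jp_\tau(\xi_\tau,Y_j)$. Thus
$$
\mathbb E\,\mathrm{TV}(\bar P^{[0,\tau]},P^{*,[0,\tau]})\le\mathcal E_\tau(n).\tag{17}
$$

**Comparison within a block.** Define the probability measures
$$
\gamma(dx,j)=\mu(dx)\frac{p_0(x,Y_j)}b,\qquad \gamma'(dx,j)=\mu(dx)\frac{p_0(x,Y_j)}{\sum_{l\le b}p_0(x,Y_l)}.
$$
The second marginal of $\gamma$ is uniform. By (16), $v=\mathrm{TV}(\gamma,\gamma')$ has mean at most $\mathcal E_0(b)$.

Put $\beta_j=(\psi^*(Y_j)-\psi^k_j)/\varepsilon$. Then $\log(d\hat\pi/d\gamma')$ equals $\beta_j$ plus a bounded function of $x$. The two measures have the same first marginal, so this function cancels in the symmetrized divergence. Denoting second marginals by the subscript $2$, Pinsker's inequality gives
$$
4\,\mathrm{TV}^2(\hat\pi,\gamma')\le\mathrm{KL}(\hat\pi\|\gamma')+\mathrm{KL}(\gamma'\|\hat\pi)=\sum_j\beta_j\big(\hat\pi_2(j)-\gamma'_2(j)\big)\le(\hat\kappa+v)\operatorname{osc}\beta .
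$$
By (2), $e^{-\beta_j}=\sum_ic_i\,p_0(X_i,Y_j)$ with positive coefficients $c_i$ that do not depend on $j$. Hence $\mathbb E\operatorname{osc}\beta\le L$. By Cauchy–Schwarz,
$$
\mathbb E\,\mathrm{TV}(\hat\pi,\gamma)\le\mathcal E_0(b)+\tfrac12\sqrt{L(\kappa+\mathcal E_0(b))}.
$$
Joining endpoints by Brownian bridges and averaging over blocks turns $\hat\pi$ into $Q$ and $\gamma$ into $\bar P$. Neither operation increases this bound. Adding (17) proves (6). ∎

### A.4 Proof of Corollary 1

Assumption 1 holds for $n=m^2$ with $R=2$, and $\alpha n/m\to\infty$. By Theorem 1 and Step 1 of its proof, $\|Y_J\|\ge\sigma/2$ with probability tending to one. The Brownian bridge fluctuation at time $\tau$ has norm $O_P(\sqrt d)=o_P(\sigma)$. Thus the event $\{\|\xi_\tau\|\ge\tau\sigma/4\}$ has probability tending to one under the estimator and to zero under $P^*$.

For consistency, apply (6) with $b=\sqrt m$ and $k=\infty$. The potential $\psi^*$ is $1$-Lipschitz, so $L\le4\,\mathbb E\max_{j\le b}\|Y_j\|=O(\log^4m)$.

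Let $\bar y$ be the mean of $\nu_0$. Restrict the normalizing integral in (1) to the clean component and apply Jensen's inequality. For $t\in\{0,\tau\}$ and $\|y\|\le1$, this gives
$$
\log p_t(x,y)\le C_\tau+\frac{\langle x,y-\bar y\rangle}{1-t}.
$$
Given endpoints with $\|\xi_1\|\le1$, the variable $\langle\xi_t,\xi_1-\bar y\rangle$ is Gaussian with mean at most $2$ and variance at most $1$. Taking $M=\sqrt N$ shows that $\mathcal E_t(N)\le\alpha+O(N^{-1/4})$.

The right side of (6) is therefore $O(m^{-1/16}\log^2m)$ for every multiple $n$ of $b$. The case $n=b$ completes the corollary, and the case $n=m^2$ proves the claim in Section 3.3. ∎

## B Technical Lemmas

We use the following standard results. In the first two, $Z$ and $Z'$ are centered Gaussian vectors with equal variances and $\mathbb EZ_jZ_l\le\mathbb EZ'_jZ'_l$ for all $j,l$.

- **Slepian (1962).** For all thresholds $t_j$, $\mathbb P(Z_j\le t_j\ \forall j)\le\mathbb P(Z'_j\le t_j\ \forall j)$.
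- **Kahane (1985).** For weights $c_j\ge0$ and a bounded continuous convex function $g$ on $[0,\infty)$, $\mathbb Eg(\sum_jc_je^{Z_j})\le\mathbb Eg(\sum_jc_je^{Z'_j})$.
- **(VC)** (Vershynin, 2018, Section 8.3). For $m$ i.i.d. points, the expected uniform deviation of empirical frequencies over a class of sets of VC dimension $V$ is at most $C\sqrt{V/m}$. It is at most $C\sqrt{\log(2S)/m}$ if the class has at most $S$ traces on any $m$ points.

### B.1 Lemmas used for Theorems 1 and 2

The first lemma is the usual dual-ascent estimate, as in Altschuler, Weed and Rigollet (2017).

**Lemma 1.** *Let $c_{ij}=\frac12\|X_i-Y_j\|^2$ and $\Omega=\frac1m\sum_i(\max_jc_{ij}-\min_jc_{ij})$. Then $\rho_k^2\le\Omega/(2\varepsilon k)$. Under Assumption 2(a) and (b), $\Omega=O_P(\sqrt{\log n})$.*

*Proof.* Normalizing one marginal changes the plan, in total variation, by exactly the error of that marginal. It therefore creates no larger error in the other marginal, and $\rho_k$ is nonincreasing.

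The dual value is $\frac1m\sum_i(\frac12\|X_i\|^2-\varphi_i)+\frac1n\sum_j(\frac12\|Y_j\|^2-\psi_j)$. At $(\varphi^1,\psi^0)$ it is at least $\frac1m\sum_i\min_jc_{ij}$. By weak duality it never exceeds $\frac1m\sum_i\max_jc_{ij}$. Each update raises it by $\varepsilon$ times a relative entropy between marginals. By Pinsker's inequality, the update $\varphi^l\to\varphi^{l+1}$ raises it by at least $2\varepsilon\rho_l^2$. Summing over $l\le k$ proves the bound. The estimate of $\Omega$ follows from (4) and the Gaussian maximal inequality. ∎

**Lemma 2.** *Let $(Z_0,\dots,Z_m)$ be centered Gaussian with covariance entrywise within $\eta$ of the identity. If $\eta\log m\to0$ and $|s|\sqrt{\log m}\to0$, then, uniformly over such covariances,*
$$
\mathbb P\Big(Z_0\ge\max_{l\in[m]}Z_l+s\Big)=\frac{1+o(1)}m .
$$

*Proof.* The differences $Z_l-Z_0$ have variances $2+O(\eta)$ and correlations $\frac12+O(\eta)$. Standardize them and apply Slepian's inequality. The probability lies between the corresponding probabilities for equicorrelated vectors with correlation $r=\frac12\pm C\eta$ and common threshold $\pm|s|$. These equal $\mathbb E\,\Phi(\Theta)^m$, where
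$$
\Theta\sim\mathcal N\Big(\frac{\pm|s|}{\sqrt{1-r}},\ \frac r{1-r}\Big).
$$
On $[-3\sqrt{\log m},3\sqrt{\log m}]$, the density of $\Theta$ is $1+o(1)$ times the standard normal density. Both laws give mass $o(1/m)$ to the complement. Finally, $\mathbb E\,\Phi(Z)^m=1/(m+1)$ for standard normal $Z$. ∎

The next two lemmas use the setting of Assumption 2 and the notation of Appendix A.2.

**Lemma 3.**

*(a) For $2<M\le M'$, we have $0\le F_{M'}(\sigma)-F_M(\sigma)\le\sigma\log(M'/M)/z_M$ and $|\partial_\sigma F_M|\le1\vee z_M$.*

*(b) The ratio $\Delta(\sigma)/\sigma$ is nondecreasing in $\sigma$.*

*(c) $\Delta-D_{m,n}\to0$ uniformly on $[\sigma_-,\sigma_+]$.*

*(d) If $n\ge m$ and $\limsup\varepsilon\sqrt{2\log m}<\sigma$, then eventually $\Delta(\sigma)\ge c\log(n/m)/\Lambda$.*

*Proof.* Let $H=\Phi'/(1-\Phi)$ be the Gaussian hazard rate. It is increasing. It satisfies $0<H(x)-x\le1\wedge x^{-1}$ for $x>0$, and $H(x)\le2\Phi'(x)$ for $x\le0$. We also have $dz_M/d\log M=1/H(z_M)$ and $z_M=\sqrt{2\log M}+o(1)$.

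Put $\beta=\sigma/\varepsilon$. Direct integration gives
$$
\mathbb Ee^{\beta(Z\wedge z)}=e^{\beta z}\Phi'(z)\Big(\frac1{H(z)}+\frac1{H(\beta-z)}\Big),
$$
and the derivative of the left side in $z$ is $\beta e^{\beta z}\Phi'(z)/H(z)$. Therefore
$$
F_{M'}(\sigma)-F_M(\sigma)=\sigma\int_{z_M}^{z_{M'}}\chi(\beta,z)\,dz,\qquad \chi(\beta,z)=\frac{H(\beta-z)}{H(\beta-z)+H(z)}.
$$

Since $0\le\chi\le1$ and $H(z)\ge z$, the first claim of (a) follows. The derivative $\partial_\sigma F_M$ is a positively tilted mean of $Z\wedge z_M$. It lies between $\mathbb E(Z\wedge0)>-1$ and $z_M$, which proves the second claim. Part (b) holds because $\chi$ increases in $\beta$.

For (c), the bounds on $H$ give
$$
|\sigma\chi(\beta,z)-(\sigma-\varepsilon z)_+|\le
\begin{cases}\varepsilon\big(1\wedge z^{-1}\big)+\varepsilon\big(1\wedge(\beta-z)^{-1}\big),&0<z<\beta,\\ 2\varepsilon\,\Phi'(\beta-z),&z\ge\beta.\end{cases}
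$$
The integral of the right side over $(0,\infty)$ is $O(\varepsilon\log(2+1/\varepsilon))=o(1)$. Replacing $z_N,z_n$ by $\sqrt{2\log N},\sqrt{2\log n}$ costs another $o(1)$.

For (d), eventually $\beta\ge(1+2c_0)z_m$ for some fixed $c_0>0$. On $[z_m,(1+c_0)z_m]$ we then have $\chi\ge(\beta-z)/(\beta+1)\ge c$. Hence $\Delta(\sigma)\ge c\min\{z_n-z_m,z_m\}$. Both terms in the minimum are at least $c\log(n/m)/\Lambda$, because $H(z)\le z+1$ and $m\ge n^{1/A}$. ∎

**Lemma 4.** *Condition on targets satisfying (4), let $G\sim\mathcal N(0,I_d)$, and put*
$$
\Sigma(I,M)=\frac1{|I|}\sum_{j\in I}\exp_\varepsilon\big(\langle G,W_j\rangle-F_M(\|W_j\|)\big).
$$

*(a) $\Sigma([n],Tn)\le T$ with probability at least $1-2/T$.*

*(b) Uniformly over deterministic $I\subset[n]$ and $2\le M\le|I|/T$,*
$$
\mathbb P\Big(\Sigma(I,M)>\exp_\varepsilon\big(-CT(\varepsilon+1/\Lambda)\big)\Big)\to1 .
$$

*Proof.* Let $Z_j=\langle G,W_j\rangle/\|W_j\|$. With probability at least $1-1/T$, no $Z_j$ exceeds $z_{Tn}$. The average with each $Z_j$ truncated at this level has mean one. Markov's inequality proves (a).

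By (4), the correlations of the $Z_j$ are at most $\eta=C/\Lambda^2$. Let $\Sigma'$ be the average $\Sigma(I,M)$ with $Z_j$ replaced by $\sqrt\eta\,g_0+\sqrt{1-\eta}\,g_j$, where the $g_j$ are independent standard normals. Since $\sqrt{1-\eta}\,g_j\ge(g_j\wedge z_M)-\eta z_M$,
$$
\Sigma'\ge\exp_\varepsilon\Big(-\frac{C(|g_0|+1)}\Lambda\Big)\cdot\frac1{|I|}\sum_{j\in I}\exp_\varepsilon\big(\|W_j\|(g_j\wedge z_M)-F_M(\|W_j\|)\big).
$$
The summands are independent and have mean one. Each is at most $M$, because $\mathbb P(g_j\ge z_M)=1/M$. Their average thus has variance at most $M/|I|\le1/T$. With probability tending to one,
$$
\Sigma'\ge x_1:=\tfrac12\exp_\varepsilon(-CT/\Lambda).
$$

Apply Kahane's inequality to the function $x\mapsto e^{-Tx/x_1}$. Writing $\Sigma=\Sigma(I,M)$,
$$
\mathbb P(\Sigma\le x_1/T)\le e\,\mathbb Ee^{-T\Sigma/x_1}\le e\,\mathbb Ee^{-T\Sigma'/x_1}\to0 .
$$
Since $x_1/T\ge\exp_\varepsilon(-CT(\varepsilon+1/\Lambda))$, this proves (b). ∎

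### B.2 Lemma used for Theorem 3

**Lemma 5.** *Fix $Y_1,\dots,Y_b$, and let $w^\psi(x)$ be the probability vector (3) with an arbitrary potential $\psi\in\mathbb R^b$. For every $\mu$ and $\varepsilon$,*
$$
\mathbb E\sup_{\psi}\mathrm{TV}\Big(\int w^\psi d\mu_m,\int w^\psi d\mu\Big)\le C\sqrt{b/m}.
$$

*Proof.* For $X\sim\mu$, let $\Xi\in\mathbb R^b$ have coordinates $\langle X,Y_j\rangle+\varepsilon g_j$, where the $g_j$ are independent standard Gumbel variables. Then $w_j^\psi(X)$ is the conditional probability that $j$ maximizes $\Xi_j-\psi_j$. By Jensen's inequality, it suffices to bound the uniform deviation of $m$ independent copies of $\Xi$ over the sets
$$
\{v\in\mathbb R^b:\operatorname{argmax}_j(v_j-\psi_j)\in I\},\qquad \psi\in\mathbb R^b,\ I\subset[b],
$$
with ties resolved by the smallest index.

Fix points $v^1,\dots,v^V$. Each $\psi$ induces an assignment $\iota:[V]\to[b]$. Replacing $\psi_j$ by $\psi_j+jt$ for small $t>0$ preserves the assignment and makes every maximizer strict.

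Suppose that two different induced assignments $\iota,\iota'$ use each index equally often. Summing the optimality inequalities for $\iota$, the prices cancel, and we get $\sum_iv^i_{\iota(i)}>\sum_iv^i_{\iota'(i)}$. The inequalities for $\iota'$ give the reverse, a contradiction.

An induced assignment is therefore determined by its counts, and the class has at most $2^b\binom{V+b}{b}$ traces. For $V=6b$, this is at most $(14e)^b<2^{6b}$. The VC dimension is below $6b$, and (VC) completes the proof. ∎
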